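# Sharp Size Bounds for Neural Operators That Learn Memory and Material Dependent Constitutive Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Cao, Stepaniants, Stuart and Trautner showed that a recurrent neural operator built from Fourier neural mappings can approximate the homogenized Kelvin–Voigt law uniformly over microstructures of bounded variation. Their theorem is one-dimensional, holds on a finite time interval, and gives no bound on the size of the network. We extend it to anisotropic viscoelasticity in every dimension $d$ and to infinite time, and we bound from both sides the number of parameters needed for stress error $\delta$.

For $d=1$, polylogarithmically many parameters suffice for all measurable microstructures within fixed bounds. For $d\ge2$, no finite network achieves small error on this class. Under a bound on the total variation, the optimal size for antiplane shear on a finite time interval is $\delta^{-\sqrt\kappa+o(1)}$, where $\kappa$ is the viscosity contrast. In general we determine the exponent up to a dimensional factor. For $s$-Hölder microstructures the optimal size is $\delta^{-d/(2s)}$ up to logarithms, for every $d\ge2$ and uniformly in time.

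## 1. Introduction

The average stress in a finely mixed viscoelastic composite depends on the history of the average strain and on the arrangement of the constituents. Homogenization expresses this dependence through a cell problem, which has to be solved again for each material and each loading. A learned constitutive law aims to replace all of these solves by one network.

Bhattacharya, Cao, Stepaniants, Stuart and Trautner [5] proposed such a network, the FNM–RNO. Their main theorem [5, Theorem 4.7] states that it approximates the homogenized one-dimensional Kelvin–Voigt law to any accuracy on a finite time interval. The approximation is uniform over strains with bounded size and rate, and over microstructures with bounded total variation. That work leaves higher dimensions and time-uniform estimates for the future, and it does not say how large the network has to be. This paper addresses all three questions.

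Subsection 1.1 lists the results, Subsection 1.2 relates them to earlier work, and Subsection 1.3 fixes notation.

### 1.1. Contributions and Paper Overview

Let $\mathsf N(\delta)$ be the least number of nonzero parameters in a ReLU FNM–RNO whose stress error is uniformly at most $\delta$. Let $\kappa>1$ be the ratio of the upper and lower bounds on the viscosity.

- **(C1)** For $d=1$ we remove both the bounded variation hypothesis and the finite time horizon from the theorem of [5]. Moreover, $\mathsf N(\delta)$ is polylogarithmic in $1/\delta$.

- **(C2)** For $d\ge2$, microstructures of bounded variation, and a finite horizon,
$$c\,\delta^{-(d-1)\sqrt\kappa}\le \mathsf N(\delta)\le \delta^{-(d-1)\Theta-o(1)},\qquad \Theta\le 1+\mathsf c_d(\sqrt\kappa-1),$$
where $\mathsf c_d$ depends only on $d$. For antiplane shear $\Theta=\sqrt\kappa$, so the exponents match. Polynomial size also suffices on an infinite horizon.

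- **(C3)** For $d\ge2$ and $s$-Hölder microstructures, $0<s\le1$, we have $\mathsf N(\delta)=\delta^{-d/(2s)}$ up to logarithmic factors, on finite and infinite horizons. This includes full three-dimensional viscoelasticity.

- **(C4)** For $d\ge2$ and no regularity bound on the microstructure, $\mathsf N(\delta)=\infty$ for small $\delta$.

Section 2 recalls the architecture. Section 3 reduces the viscoelastic law to logarithmically many static cell problems. Section 4 constructs a network that solves them adaptively and proves the upper bounds (Theorem 4.8). Section 5 proves the lower bounds (Theorem 5.5). The proofs of three auxiliary lemmas are in the appendices.

### 1.2. Literature Review

**Memory and Internal Variables.** The homogenized Kelvin–Voigt law and its memory term are derived in [14]. Recurrent approximation for a fixed one-dimensional material is studied in [7], and optimal finite-rank hereditary laws in [26]. Our internal variables form a classical cascade of identical filters, known as a gamma memory [11]. They contribute little to the size. The cost lies in the dependence on the material.

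**Microstructure-Dependent Architectures.** Fourier neural mappings come from [17]. Universal approximation of the static cell problem on compact sets of coefficients, without rates, is proved in [6].

The closest construction to ours is that of Nguyen and Schneider [25]. They emulate the Moulinec–Suquet iteration [24] and obtain a uniform approximation for all elasticity tensors of bounded contrast. Their layers contain the exact Green operator, and hence infinitely many Fourier weights. They note that a truncated Fourier lattice cannot represent all local strain fields. This does not decide the question for the averaged stress, where (C1) and (C4) show that the answer depends on the dimension.

Our construction uses the same iteration, combined with compression as in adaptive wavelet methods [10, 12]. Its only nonlocal operation is averaging, whose universality was established in [20].

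**Complexity of Operator Learning.** Algebraic upper bounds for sufficiently smooth data follow from emulating spectral methods [8, 19]. The lower bounds in [21] concern worst-case operators in smoothness classes. Those in [28] apply the Borsuk–Ulam theorem, in the manner of [13], to weights that depend continuously on a varying governing law. Our lower bound concerns one fixed operator and arbitrary weights. It combines the cut-and-paste principle of communication complexity [1, 29] with the Hobby–Rice construction [16].

**Higher Integrability.** Gradient estimates in $L^p$ for measurable coefficients, and the radial example that limits them, are due to Meyers [22]. We use the reflection argument of Iwaniec and Sbordone [18] and the sharp planar theorem of Astala, Iwaniec and Saksman [3]. The latter is also used to obtain fractional smoothness in [9].

### 1.3. Notation

**Functions.** Integrals without a domain are over $\mathbb T^d$, identified with $[0,1)^d$. We write $\|\cdot\|_p$ for the $L^p$ norm and $p'=p/(p-1)$. The pairing $\langle f,g\rangle=\int f\cdot g$ is bilinear, also for complex fields. Strains and stresses carry the Euclidean (Frobenius) norm, and linear maps between them carry the operator norm.

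Put $\Delta_hf=f(\cdot+h)-f$. The total variation is $|f|_{\mathsf{BV}}$, so $\|\Delta_hf\|_1\le C|h|\,|f|_{\mathsf{BV}}$. The $s$-Hölder seminorm is $[f]_s$. We set $x_+=\max(x,0)$ and $\operatorname{sat}x=x_+-(x-1)_+$.

**Haar System.** A cube of level $\ell$ is a dyadic cube of side $2^{-\ell}$. It supports $2^d-1$ Haar functions $\psi$, each of mean zero and equal to $\pm2^{d\ell/2}$ on each child cube. We write $f_\psi=\int f\psi$. The set $\mathcal H_J$ consists of the constant $1$ and the Haar functions of levels below $J$. It is an orthonormal basis of the functions that are constant on cubes of level $J$, and $\Pi_J$ is the projection onto its span.

**Constants.** The positive constants $c,C$ may depend on the dimension and on fixed bounds and exponents. They do not depend on tolerances or on the individual material or strain. We abbreviate $C\log^C(2+X)$ by $\operatorname{plog}X$.

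## 2. Approximate Constitutive Law

Subsection 2.1 describes the map to be approximated, and Subsection 2.2 describes the networks.

### 2.1. Homogenized Constitutive Law

We treat two models together.

- In the *vector model*, displacements take values in $\mathbb R^d$, the strain $\mathcal Eu$ is the symmetrized gradient, and $\mathbb S$ is the space of symmetric $d\times d$ matrices.
- In the *scalar model*, displacements are real, $\mathcal Eu=\nabla u$, and $\mathbb S=\mathbb R^d$. The scalar model with $d=2$ is *antiplane shear*.

For $d=1$ both are the model of [5]. The homogenized law is a causal map $\Psi_0:(\bar\epsilon,M)\mapsto\bar\sigma$, where $\bar\epsilon$ and $\bar\sigma$ are trajectories in $\mathbb S$ and $M$ is a field of material properties on $\mathbb T^d$.

Let $V=\{\mathcal Eu:u\in H^1(\mathbb T^d)\}$ and let $\Gamma$ be the orthogonal projection of $L^2(\mathbb T^d;\mathbb S)$ onto $V$. We use the same symbols for their complexifications. The operator $\Gamma$ is a Fourier multiplier with $\hat\Gamma(0)=0$. With $n=k/|k|$, its symbols in the scalar and vector models are, respectively,
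$$\hat\Gamma(k)\tau=(\tau\cdot n)n,\qquad \hat\Gamma(k)\tau=\tau n\otimes n+n\otimes\tau n-(n\cdot\tau n)\,n\otimes n. \tag{2.1}$$
The Mikhlin theorem and transference [15] give $\|\Gamma f\|_p\le C_d\,p\,\|f\|_p$ for $2\le p<\infty$.

### 2.2. Neural Operator Constitutive Law

**Definition 2.1 (FNM and FNM–RNO [5]).** A *Fourier neural mapping* (FNM) $\Phi$ with activation $\varrho$ acts on a vector $v$ and a field $M$ by
$$
\begin{aligned}
u_0(y)&=S_f\big(M(y),\,k_v(y)S_v(v)\big),\\
u_l(y)&=\varrho\Big(W_lu_{l-1}(y)+b_l+\sum_{k\in\mathbb Z^d}P_l^{(k)}\hat u_{l-1}(k)e^{2\pi ik\cdot y}\Big),\qquad 1\le l\le l_*,\\
\Phi(v;M)&=Q_v\Big(\int k_f\,u_{l_*}\Big).
\end{aligned}
$$
Here $S_v,S_f,Q_v$ are linear maps or shallow networks, and $k_v,k_f$ are matrix fields parametrized by their Fourier coefficients. An *FNM–RNO* is a pair of FNMs $F,G$. It defines $\Psi(\bar\epsilon;M)=\bar\sigma_{\rm RNO}$ through
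$$\bar\sigma_{\rm RNO}=F(\bar\epsilon,\dot{\bar\epsilon},\xi;M),\qquad \dot\xi=G(\bar\epsilon,\xi;M),\qquad \xi(0)=0 .$$

The *size* is the total number of nonzero weights, biases and Fourier coefficients, counted entry by entry and without weight sharing. Their magnitudes are unrestricted. Our upper bounds use $\varrho(x)=x_+$. Our lower bounds hold for every Lipschitz activation.

## 3. Kelvin–Voigt Viscoelasticity

In Subsection 3.1 we state the cell problem and define the optimal size. In Subsection 3.2 we separate the dependence on time from the dependence on the material.

### 3.1. Homogenization and Cell Problem

For $M=(E,\nu)$, the map $\Psi_0$ is defined by the cell problem [14]
$$e(t)-\bar\epsilon(t)\in V,\qquad \sigma=Ee+\nu\dot e,\qquad \Gamma\sigma=0,\qquad e(0)=0,\qquad \bar\sigma=\int\sigma . \tag{3.1}$$
The condition $\Gamma\sigma=0$ means $\operatorname{div}\sigma=0$. For $d=1$ the space $V$ consists of all mean-zero functions, and (3.1) is the cell problem of [5].

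**Assumptions 3.1.**

1. The class $\mathcal M$ consists of all pairs of measurable fields of real symmetric maps on $\mathbb S$ with $E_{\min}I\le E\le E_{\max}I$ and $\nu_{\min}I\le\nu\le\nu_{\max}I$. The four bounds are fixed and positive. We put $\kappa=\nu_{\max}/\nu_{\min}$ and $\kappa_E=E_{\max}/E_{\min}$, and assume $\kappa>1$.
2. The class $\mathcal C$ consists of all Lipschitz strains with $\bar\epsilon(0)=0$, $|\bar\epsilon|\le\bar\epsilon_{\max}$ and $|\dot{\bar\epsilon}|\le\dot{\bar\epsilon}_{\max}$, for fixed positive bounds.

Since $\Gamma\nu$ is invertible on $V$, problem (3.1) is a linear differential equation in $V$ with a bounded generator. It therefore has a unique solution. Rescaling the input and output weights, we assume from now on that $\nu_{\max}=1$.

Fix $B>0$ and $0<s\le1$. Let $\mathcal M^{\mathsf{BV}}\subset\mathcal M$ be given by $|E|_{\mathsf{BV}},|\nu|_{\mathsf{BV}}\le B$, and $\mathcal M^s\subset\mathcal M$ by $[E]_s,[\nu]_s\le B$.

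**Definition 3.2.** For $\mathcal K\subset\mathcal M$ and $0<T\le\infty$, let $\mathsf N(\delta;\mathcal K,T)$ be the least size of a ReLU FNM–RNO with
$$\sup_{M\in\mathcal K}\ \sup_{\bar\epsilon\in\mathcal C}\ \|\Psi(\bar\epsilon;M)-\Psi_0(\bar\epsilon;M)\|_{L^\infty(0,T)}\le\delta .$$
It is infinite if no network of finite size qualifies.

This is the error criterion of [5, Theorem 4.7], which concerns the case $d=1$, $\mathcal K=\mathcal M^{\mathsf{BV}}$, $T<\infty$.

### 3.2. Material Dependence

We need static cell problems with complex coefficients. For $0<q<1$, let $\mathcal A_q$ be the set of measurable fields $a$ of complex symmetric maps on the complexification of $\mathbb S$ for which $b=I-a$ satisfies $|b|\le q$ almost everywhere. For $f\in L^2$, the unique $v\in V$ with $\Gamma(av)=\Gamma f$ is
$$\mathcal R_af=\sum_{j\ge0}(\Gamma b)^j\Gamma f .$$
For $z\in\mathbb S$, define the strain $e_z=z-\mathcal R_a(az)$, the polarization $\tau_z=be_z$, and the effective tensor by $a^*z=\int ae_z$. Then $\Gamma(ae_z)=0$ and
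$$e_z=z+\Gamma\tau_z,\qquad \tau_z=b(z+\Gamma\tau_z). \tag{3.2}$$
Both $ae_z$ and $ae_{z'}$ annihilate $V$. Hence, for $e\in z+V$ and $e'\in z'+V$,
$$\langle ae,e'\rangle-z'\cdot a^*z=\langle a(e-e_z),e'-e_{z'}\rangle . \tag{3.3}$$

For $(E,\nu)\in\mathcal M$ set
$$\lambda=\frac{E_{\max}}{\nu_{\min}},\qquad D=\nu-\frac E\lambda,\qquad a_\zeta=\nu-\zeta D,\qquad q_0=1-\frac1{\kappa\kappa_E}.$$
Define internal variables, independently of the material, by
$$\xi_0=\bar\epsilon,\qquad \dot\xi_j=\lambda(\xi_{j-1}-\xi_j),\qquad \xi_j(0)=0\quad(j\ge1). \tag{3.4}$$
Induction in the variation of constants formula gives
$$|\xi_j(t)|\le\bar\epsilon_{\max}\min\{1,(\lambda t)^j/j!\}. \tag{3.5}$$

**Lemma 3.3.** *For $|\zeta|\le1$ we have $a_\zeta\in\mathcal A_{q_0}$ and $a_\zeta^*=\sum_{j\ge0}c_j\zeta^j$. The coefficients are real, $c_0=\nu^*$, and $|c_j|\le Cq_0^{j/2}$. The homogenized stress is*
$$\bar\sigma=c_0(\dot{\bar\epsilon}+\lambda\bar\epsilon)+\lambda\sum_{j\ge1}c_j\xi_{j-1}. \tag{3.6}$$

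*Proof.* We have $I-a_\zeta=(I-\nu)+\zeta D$. The maps $I-\nu$ and $D$ are nonnegative, and their sum is $I-E/\lambda\le q_0I$. The Cauchy–Schwarz inequality therefore gives $|I-a_\zeta|\le q_0\max(1,|\zeta|)$.

It follows that the strain $e_z$ of $a_\zeta$ is holomorphic in $\zeta$ and uniformly bounded in $L^2$ for $|\zeta|\le q_0^{-1/2}$. Write it as $\sum_j\zeta^j\chi_jz$. The $\chi_j$ are real and $\|\chi_j\|_2\le Cq_0^{j/2}$. Also $\chi_0z-z\in V$, and $\chi_jz\in V$ for $j\ge1$. Put $\Sigma_j=\nu\chi_j-D\chi_{j-1}$, with $\chi_{-1}=0$. Comparing powers of $\zeta$ gives $\Gamma\Sigma_j=0$ and $c_j=\int\Sigma_j$.

The field $e=\sum_j\chi_j\xi_j$ satisfies $e-\bar\epsilon\in V$ and $e(0)=0$. By (3.4) and (3.5) it may be differentiated term by term. Since $E=\lambda(\nu-D)$,
$$Ee+\nu\dot e=\nu(\dot e+\lambda e)-\lambda De=\Sigma_0(\dot{\bar\epsilon}+\lambda\bar\epsilon)+\lambda\sum_{j\ge1}\Sigma_j\xi_{j-1}.$$
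Thus $e$ solves (3.1), and averaging gives (3.6). ∎

**Proposition 3.4.** *Let $L\ge3$, $0<r\le1$ and $\zeta_m=re^{2\pi im/L}$. Suppose $|A_m-a^*_{\zeta_m}|\le\eta$ for $1\le m\le L$. Put $\tilde c_j=\operatorname{Re}\frac1L\sum_m\zeta_m^{-j}A_m$ and*
$$\tilde\sigma=\tilde c_0(\dot{\bar\epsilon}+\lambda\bar\epsilon)+\lambda\sum_{j=1}^{L-1}\tilde c_j\xi_{j-1}. \tag{3.7}$$
*If $r=1$ or $T<\infty$, then $\|\tilde\sigma-\bar\sigma\|_{L^\infty(0,T)}\le CL(\eta+q_0^{L/2})$. When $r<1$, the constant depends on $r$ and $T$.*

*Proof.* For $0\le j<L$ we have $\frac1L\sum_m\zeta_m^{-j}a^*_{\zeta_m}=\sum_{l\ge0}c_{j+lL}r^{lL}$. Hence $|\tilde c_j-c_j|\le\eta r^{-j}+Cq_0^{L/2}$. By (3.5), the sum $\sum_{j=1}^{L-1}r^{-j}|\xi_{j-1}(t)|$ is at most $\bar\epsilon_{\max}L$ if $r=1$, and at most $\bar\epsilon_{\max}r^{-1}e^{\lambda T/r}$ in general. The terms of (3.6) with $j\ge L$ contribute at most $Cq_0^{L/2}$. ∎

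On a finite horizon we may take $r$ small, so that $a_{\zeta_m}$ is close to $\nu$. This is why only the viscosity contrast enters the exponent in (C2).

## 4. Universal Approximation

By Proposition 3.4 it remains to approximate $a\mapsto a^*$. Subsection 4.1 proves fractional smoothness of the polarization, and Subsection 4.2 deduces that few of its Haar coefficients matter. Subsection 4.3 builds a network that finds these coefficients while solving the cell problem.

### 4.1. Regularity of the Cell Problem

For $2<p<\infty$, put $\theta=1-2/p$ and consider the estimate
$$\|\mathcal R_af\|_p\le C_p\|f\|_p\qquad\text{for all }f\in L^p. \tag{4.1}$$
The following periodic form of results from [3, 18] is proved in Appendix A.

**Lemma 4.1.** *There is $\mathsf c_d<\infty$, depending only on $d$, with the following property. Let $a\in\mathcal A_q$ and $K=\sqrt{(1+q)/(1-q)}$. If $1/\theta>1+\mathsf c_d(K-1)$, then (4.1) holds with $C_p$ depending only on $d,q,p$. For antiplane shear and real $a$, it suffices that $1/\theta>K$.*

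Let $\Theta$ be the infimum of $1/\theta$ over those $p$ for which (4.1) holds, with one constant, for all viscosities $a=\nu$ allowed by Assumptions 3.1. Lemma 4.1 applies to $2\nu/(\nu_{\min}+\nu_{\max})$ with $K=\sqrt\kappa$. Hence
$$\Theta\le1+\mathsf c_d(\sqrt\kappa-1)\ \text{ in general},\qquad \Theta\le\sqrt\kappa\ \text{ for antiplane shear}. \tag{4.2}$$

**Lemma 4.2.** *Let $a\in\mathcal A_q$ and $|z|=1$.*

*(i) If (4.1) holds and $|a|_{\mathsf{BV}}\le B'$, then $\|\tau_z\|_p\le C$ and $\|\Delta_h\tau_z\|_{p'}\le C|h|^\theta$.*

*(ii) If $[a]_s\le B'$, then $\|\Delta_h\tau_z\|_2\le C|h|^s$.*

*Proof.* Put $g=(\Delta_ha)\,e_z(\cdot+h)$. Since $\Gamma$ commutes with translations,
$$\Delta_he_z=-\mathcal R_ag,\qquad \Delta_h\tau_z=-b\,\mathcal R_ag-g.$$
In case (ii) we have $\|g\|_2\le C|h|^s$, which proves the claim.

In case (i), (4.1) gives $\|e_z\|_p\le C$. Symmetry of $a$ gives $\langle\mathcal R_af,f'\rangle=\langle\mathcal R_af,a\mathcal R_af'\rangle=\langle f,\mathcal R_af'\rangle$. By duality, $\|\mathcal R_ag\|_{p'}\le C_p\|g\|_{p'}$. Since $1/p'=\theta+1/p$,
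$$\|g\|_{p'}\le\|\Delta_ha\|_{1/\theta}\|e_z\|_p\le C\|\Delta_ha\|_1^\theta\le C|h|^\theta. \qquad ∎$$

### 4.2. Approximation by Piecewise-Constant Fields

Call $a$ *$(J,n,\varepsilon)$-compressible* if, for each unit $z\in\mathbb S$, the field $\tau_z$ is within $\varepsilon$ in $L^2$ of a combination of at most $n$ members of $\mathcal H_J$ with vector coefficients. The members may depend on $a$ and $z$.

**Proposition 4.3.** *Let $d\ge2$ and $J\ge1$. In the two cases of Lemma 4.2, the field $a$ is $(J,n,\varepsilon)$-compressible with, respectively,*
$$\text{(i)}\ \ n=1+J2^{(d-1)J},\quad\varepsilon^2=CJ2^{-\theta J};\qquad\qquad\text{(ii)}\ \ n=2^{dJ},\quad\varepsilon^2=C2^{-2sJ}.$$

*Proof.* Write $\tau=\tau_z$. For $1\le\tilde p\le2$, Jensen's inequality gives
$$\|\tau-\Pi_\ell\tau\|_{\tilde p}\le C\sup_{|h|\le\sqrt d\,2^{-\ell}}\|\Delta_h\tau\|_{\tilde p}.$$
This proves (ii). In case (i) it gives $\|\tau-\Pi_\ell\tau\|_{p'}\le C2^{-\theta\ell}$, and so
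$$\|\tau-\Pi_J\tau\|_2^2\le\|\tau-\Pi_J\tau\|_p\,\|\tau-\Pi_J\tau\|_{p'}\le C2^{-\theta J}.$$

If $\psi$ belongs to the cube $Q$ of level $\ell<J$, then $|\tau_\psi|\le2^{d\ell\theta/2}\|\tau-\Pi_\ell\tau\|_{L^{p'}(Q)}$. The coefficients of level $\ell$ therefore satisfy
$$\Big(\sum_\psi|\tau_\psi|^{p'}\Big)^{1/p'}\le C2^{(d-2)\ell\theta/2}\le C2^{(d-2)J\theta/2}.$$
Removing the $m$ largest terms of a sequence leaves an $\ell^2$ norm of at most $m^{-(1/p'-1/2)}=m^{-\theta/2}$ times its $\ell^{p'}$ norm. With $m=2^{(d-1)J}$, what remains at each level has squared norm at most $C2^{-\theta J}$. Summing over the levels proves (i). ∎

Keeping all of $\mathcal H_J$ in case (i) would lead to the exponent $d\Theta$. To reach $(d-1)\Theta$, the network must locate the large coefficients without computing all of them, and it must do so by continuous operations.

### 4.3. Approximation Through Neural Operators

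We describe networks by *circuits*. A circuit is a finite acyclic graph whose nodes carry real functions on $\mathbb T^d$. Its inputs are components of fields, components of vectors viewed as constant functions, and the first few binary digits of each coordinate of $y$. Every other node performs one of the operations
$$(u,u')\mapsto\alpha u+\alpha'u'+\alpha'',\qquad u\mapsto u_+,\qquad u\mapsto\int u,$$
with fixed real $\alpha,\alpha',\alpha''$. We assign depth $j$ to a $j$th digit. Complex fields are stored as pairs of real ones.

The functions $\min$, $\max$, $|\cdot|$ and $\operatorname{sat}$ take $O(1)$ nodes. By [30, Proposition 3], the product of two numbers bounded by $R$ is computed within $\eta$ by $O(\log(2+R/\eta))$ nodes. The next two lemmas are proved in Appendix B.

**Lemma 4.4.** *The mean of the output of a circuit with $m$ nodes and depth $m'\ge1$ can be approximated arbitrarily well, uniformly over all inputs, by ReLU FNMs of size at most $Cmm'$ and depth at most $Cm'$.*

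**Lemma 4.5.** *Let $Q\subset[0,1]^d$ be a box, $z\in\mathbb S$ a unit vector, and $0<\eta<1/2$. There is a circuit with $\operatorname{plog}(1/\eta)$ nodes that maps each point $x\in[0,1]^d$ to a field within $\eta$ in $L^2$ of $\Gamma(1_Qz)(\cdot-x)$. The output is bounded by $\operatorname{plog}(1/\eta)$.*

The following lemma is the main step. A large Haar coefficient forces its cube to carry a large share of the measure $|f|^2dy$. Such a cube contains a quantile of this measure, and quantiles can be found by bisection.

**Lemma 4.6.** *Let $J,N\ge1$ be integers, $R\ge1$, $0<\eta<1/2$, and $X=2^JNR/\eta$. There is a circuit with $N\operatorname{plog}X$ nodes and depth $\operatorname{plog}X$ with the following property. For each field $f$ with $\|f\|_\infty\le R$ there are numbers $w_\psi\in[0,1]$, $\psi\in\mathcal H_J$, such that*
$$w_\psi=1\quad\text{whenever}\quad|f_\psi|\ge N^{-1/2}\|f\|_2+\eta. \tag{4.3}$$
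*With $Wf=\sum_{\psi\in\mathcal H_J}w_\psi f_\psi\psi$, the circuit returns $Wf$ within $\eta$ in $L^\infty$ and $\Gamma Wf$ within $\eta$ in $L^2$.*

*Proof.* The constant function receives weight $1$. The levels $\ell<J$ are treated in parallel, so fix one of them.

*Step 1: bisection.* Let $\iota_1(y),\dots,\iota_{d\ell}(y)$ list the first $\ell$ digits of all coordinates. Then $\iota=\sum_i2^{d\ell-i}\iota_i$ numbers the cubes of level $\ell$. Compute a field $\mu$ with $|f|^2\le\mu\le|f|^2+\eta^2/2$, and put
$$\bar\mu=\int\mu,\qquad H(t)=\int\min\{\mu,\,(R^2+1)\operatorname{sat}(t-\iota)\}.$$
Each evaluation of $H$ takes $O(1)$ nodes. For integer $t$, the value $H(t)$ is the $\mu$-mass of the cubes numbered below $t$.

For each $j=1,\dots,N$, in parallel, start from $t=0$ and perform, for $i=1,\dots,d\ell$,
$$\beta_{ji}=\operatorname{sat}\Big(2\eta^{-2}\big(j\bar\mu/N-H(t+2^{d\ell-i})\big)\Big),\qquad t\leftarrow t+2^{d\ell-i}\beta_{ji}.$$

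Call a cube $Q$ of level $\ell$ *heavy* if one of its Haar functions satisfies the inequality in (4.3). In that case
$$\int_Q\mu\ge|f_\psi|^2\ge\|f\|_2^2/N+\eta^2\ge\bar\mu/N+\eta^2/2.$$
Let $\iota_Q$ be the number of $Q$. The interval $[H(\iota_Q)+\eta^2/2,\,H(\iota_Q+1)]$ lies in $(0,\bar\mu]$ and has length at least $\bar\mu/N$. It therefore contains $j\bar\mu/N$ for some $1\le j\le N$.

For this $j$, a test at an integer returns exactly $1$ if the integer is at most $\iota_Q$, and exactly $0$ otherwise. By induction on $i$, the numbers $\beta_{ji}$ are the bits of $\iota_Q$. For other $j$ the numbers $\beta_{ji}$ lie in $[0,1]$ but need not be bits.

*Step 2: removing invalid and repeated addresses.* Put
$$u_j=\Big(1-3\sum_i|\beta_{ji}-\iota_i|\Big)_+,\qquad\beta'_{ji}=\operatorname{sat}(3\beta_{ji}-1).$$
Either $u_j\equiv0$, or $u_j$ is a positive multiple of the indicator of one cube $Q_j$. In the second case the $\beta'_{ji}$ are exactly the bits of $Q_j$. For every heavy cube $Q$, some $u_j$ equals $1_Q$. Next put
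$$u'_j=\operatorname{sat}\Big(\sum_{i\le j}u_i\Big)-\operatorname{sat}\Big(\sum_{i<j}u_i\Big).$$
All partial sums together take $O(N\log 2N)$ nodes and depth $O(\log 2N)$. The function $u'_j$ is constant on cubes of level $\ell$, and $0\le u'_j\le u_j$. The sum $w=\sum_ju'_j$ takes values in $[0,1]$ and equals $1$ on heavy cubes. Let $w_\psi$ be the value of $w$ on the cube of $\psi$. This gives (4.3).

*Step 3: output.* Let $\psi^0$ be one of the $2^d-1$ Haar functions of level $\ell$ on the cube at the origin, and let $\psi^{\rm per}$ be the sum of its translates to all cubes of that level. The function $\psi^{\rm per}$ depends on at most $d$ digits and is computed exactly. Let $x_j\in[0,1]^d$ be the point formed linearly from the $\beta'_{ji}$ as if they were digits, and put $\gamma_j=\int u'_jf\psi^{\rm per}$.

If $u_j\equiv0$, then $\gamma_j=0$. Otherwise $x_j$ is the lower corner of $Q_j$. Hence the translates of $\psi^0$ contribute
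$$\sum_j\gamma_j\,\psi^{\rm per}\Big(1-\sum_i|\beta'_{ji}-\iota_i|\Big)_+\quad\text{to }Wf,\qquad\qquad\sum_j\Gamma(\gamma_j\psi^0)(\cdot-x_j)\quad\text{to }\Gamma Wf.$$
Expand $\gamma_j$ in a basis of $\mathbb S$ and $\psi^0$ into $2^d$ indicators, and apply Lemma 4.5. Performing these evaluations and all products with tolerance $cX^{-C}$ gives total error at most $\eta$. Each index $j$ costs $\operatorname{plog}X$ nodes, and the sums over $j$ are taken along binary trees. ∎

**Proposition 4.7.** *Fix $q<1$. Let $J,n\ge1$, $0<\varepsilon<1/2$ and $X=2^Jn/\varepsilon$. There is a circuit with $n\operatorname{plog}X$ nodes and depth $\operatorname{plog}X$ that computes $a^*$ within $C\varepsilon^2$ for every $(J,n,\varepsilon)$-compressible $a\in\mathcal A_q$.*

*Proof.* Norms without a subscript are $L^2$ norms. Fix $z$ in an orthonormal basis of $\mathbb S$ and write $\tau=\tau_z$. Let $\Pi$ be the projection onto at most $n$ members of $\mathcal H_J$ such that $\|\Pi^\perp\tau\|\le\varepsilon$, where $\Pi^\perp=I-\Pi$. This projection is used only in the analysis. Put $\omega=(1-q)/2$ and $N=\lceil n/\omega^2\rceil$.

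*Step 1: compression.* Given $f=f_0$, apply Lemma 4.6 to $f_i$ and subtract the computed approximation of $W_if_i$ to obtain $f_{i+1}$. Do this $m$ times and put $f^\sharp=\sum_{i<m}W_if_i$. The field $f^\sharp$ lies in the span of $\mathcal H_J$, and the circuit provides $\Gamma f^\sharp$ within $m\eta$. With $A=\|f-\tau\|+\varepsilon$, we claim that
$$\|f^\sharp-\tau\|\le\frac A{1-\omega}+\omega^m\|f\|+C(m+n)\eta. \tag{4.4}$$

Each $W_i$ is diagonal in the Haar basis, with entries in $[0,1]$. Therefore $\|\Pi^\perp f_i\|\le\|\Pi^\perp f\|+m\eta\le A+m\eta$. By (4.3),
$$\|\Pi f_{i+1}\|\le\sqrt n\big(N^{-1/2}\|f_i\|+\eta\big)+\eta\le\omega\|\Pi f_i\|+\omega A+C(m+n)\eta.$$
Iterating gives
$$\|\Pi f_m\|\le\omega^m\|f\|+\frac{\omega A}{1-\omega}+C(m+n)\eta.$$
The operator $U=\prod_i(I-W_i)$ is also diagonal with entries in $[0,1]$. Up to errors of norm $m\eta$, we have $f_m=Uf$ and $f^\sharp=f-f_m$. So, up to an error of norm $2m\eta$,
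$$f^\sharp-\tau=(I-\Pi^\perp U)(f-\tau)-U\Pi^\perp\tau-\Pi f_m .$$
The first two terms together have norm at most $A$. This proves (4.4).

*Step 2: iteration.* Put $R_0=C_02^{dJ}\varepsilon^{-2}$, with $C_0\ge1$ chosen below. We construct fields $\tau^k$ in the span of $\mathcal H_J$ and put $e^k=z+\Gamma\tau^k$. The circuit holds a field $\tilde e^k$ with
$$\|\tilde e^k-e^k\|\le\varepsilon^2,\qquad\text{all real components of }\tilde e^k\text{ in }[-R_0,R_0]. \tag{4.5}$$
Start from $\tau^0=0$ and $\tilde e^0=z$. Given $\tilde e^k$, compute $f$ within $\varepsilon$ of $b\tilde e^k$ in $L^\infty$, and set $\tau^{k+1}=f^\sharp$.

We have $\|f\|_\infty\le CR_0$. Choose $m=O(\log R_0)$ so that $\omega^mCR_0\le\varepsilon$, and put $\eta=\varepsilon^2/(2(m+n))$. Since $\|W_if_i\|_\infty\le2^{dJ/2}\|f_i\|$ and $\|f_i\|\le\|f\|+1$, Lemma 4.6 applies at every stage with $R=Cm2^{dJ/2}R_0$.

By (3.2) and (4.5), $\|f-\tau\|\le q\|\tau^k-\tau\|+2\varepsilon$. Thus (4.4) yields
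$$\|\tau^{k+1}-\tau\|\le\frac{2q}{1+q}\|\tau^k-\tau\|+C\varepsilon, \tag{4.6}$$
with $C$ independent of $C_0$. In particular $\|\tau^{k+1}\|\le C$, and so
$$\|e^{k+1}\|_4\le1+C\|\tau^{k+1}\|_\infty\le C2^{dJ/2}.$$

The circuit has $e^{k+1}$ within $m\eta\le\varepsilon^2/2$. Define $\tilde e^{k+1}$ by clipping the components of this approximation to $[-R_0,R_0]$. Clipping is $1$-Lipschitz, and it moves $e^{k+1}$ by at most $\|e^{k+1}\|_4^2/R_0$ in $L^2$. This is at most $\varepsilon^2/2$ if $C_0$ is large. Hence (4.5) persists.

*Step 3: output.* By (4.6), after $k=O(\log(1/\varepsilon))$ steps we have $\|e^k-e_z\|\le C\varepsilon$. Moreover, $e^k\in z+V$ exactly. Run the iteration for each basis vector. By (3.3) and (4.5),
$$|\langle a\tilde e^k_z,\tilde e^k_{z'}\rangle-z'\cdot a^*z|\le C\varepsilon^2.$$
The circuit evaluates these pairings within $\varepsilon^2$. It has used Lemma 4.6 a total of $O(\log^2X)$ times. ∎

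**Theorem 4.8 (FNM–RNO Approximation With Rates).** *Under Assumptions 3.1, the following bounds hold in both models for $0<\delta<1/2$.*

*(a) If $d=1$, then $\mathsf N(\delta;\mathcal M,\infty)\le\operatorname{plog}(1/\delta)$.*

*(b) If $d\ge2$, $T<\infty$ and $\Theta'>\Theta$, then*
$$\mathsf N(\delta;\mathcal M^{\mathsf{BV}},T)\le C\delta^{-(d-1)\Theta'},$$
*where $C$ also depends on $T$ and $\Theta'$, and $\Theta$ satisfies (4.2).*

*(c) If $d\ge2$, then $\mathsf N(\delta;\mathcal M^{\mathsf{BV}},\infty)\le C\delta^{-C_d\sqrt{\kappa\kappa_E}}$, with $C_d$ depending only on $d$.*

*(d) If $d\ge2$, then $\mathsf N(\delta;\mathcal M^s,\infty)\le\delta^{-d/(2s)}\operatorname{plog}(1/\delta)$.*

*In each case the network has depth $\operatorname{plog}(1/\delta)$ and $O(\log(1/\delta))$ internal variables, which obey the stable linear system (3.4).*

*Proof.* Choose $L=O(\log(1/\delta))$ and $\eta=c\delta/L$ so that the error in Proposition 3.4 is at most $\delta/2$. The internal variables are $\xi_1,\dots,\xi_{L-2}$. The linear map $G$ in (3.4) is represented exactly by a ReLU FNM of size $O(L)$.

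Suppose a circuit computes $a_\zeta^*$ within $\eta$ for $|\zeta|=r$. Run $L$ copies in parallel, form the $\tilde c_j$, and evaluate (3.7) within $\delta/4$. All factors in (3.7) are bounded by $Cr^{-L}$, so these last operations take $\operatorname{plog}(1/\delta)$ nodes. Lemma 4.4 then provides $F$, with a further error of at most $\delta/4$. It remains to choose $r$ and the static circuit.

(a) Take $r=1$. Here $\Gamma f=f-\int f$ is computed exactly. Iterate $e\leftarrow z+\Gamma(be)$ from $e=z$, with products of tolerance $c\eta$. The exact map contracts $L^2$ distances by $q_0$, and the $k$th iterate is bounded by $C3^k$. After $O(\log(1/\eta))$ steps, $\int ae$ gives $a^*z$ to the required accuracy.

(b) Choose $p$ with $1/\theta<\Theta'$ for which (4.1) holds for all viscosities. Take $r=\min\{1,1/(2C_p)\}$. Since $|D|\le1$, the series $\mathcal R_{a_\zeta}=\sum_j(\zeta\mathcal R_\nu D)^j\mathcal R_\nu$ shows that $a_\zeta$ satisfies (4.1) with constant $2C_p$. Also $|a_\zeta|_{\mathsf{BV}}\le CB$.

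Apply Propositions 4.3(i) and 4.7 with the least $J$ that gives error at most $\eta$. Then $2^J\le\delta^{-1/\theta}\operatorname{plog}(1/\delta)$. The size is at most $\delta^{-(d-1)/\theta}\operatorname{plog}(1/\delta)\le C\delta^{-(d-1)\Theta'}$.

(c) Take $r=1$ and argue as in (b). Now (4.1) comes from Lemma 4.1 with $q=q_0$, for which $K=\sqrt{2\kappa\kappa_E-1}$.

(d) Take $r=1$ and use Propositions 4.3(ii) and 4.7. Here $2^J\le\delta^{-1/(2s)}\operatorname{plog}(1/\delta)$. ∎

## 5. Lower Bounds

Throughout this section $d\ge2$. An FNM passes information between two parts of the cell only through its integrals. Subsection 5.1 uses this to find materials that a small network cannot distinguish. Subsection 5.2 shows that their stresses differ, and Subsection 5.3 amplifies the difference by concentrating the strain.

### 5.1. Indistinguishable Materials

**Lemma 5.1.** *Let $\Phi$ be an FNM of size $m$ with continuous activation, and fix its vector input. Let $\Omega\subset\mathbb T^d$ be measurable, and let*
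$$M_{x,x'}=M_0+\sum_{j=1}^n(x_jM_j+x'_jM'_j),$$
*where all fields are bounded and, for $j\ge1$, $M_j$ vanishes outside $\Omega$ and $M'_j$ vanishes on $\Omega$. If $n\ge8m$, there is $x\in[-1,1]^n$ with $|x|^2\ge n/2$ such that $\Phi$ takes the same value at all four fields $M_{\pm x,\pm x}$.*

*Proof.* Each nonzero entry of a matrix $P_l^{(k)}$ or $\hat k_f(k)$ multiplies one Fourier coefficient of one hidden channel. Split each of these at most $m$ integrals into its parts over $\Omega$ and $\Omega^c$. Their real and imaginary parts form a vector $Z(M)\in\mathbb R^{4m}$, which depends continuously on $M\in L^\infty$.

Suppose $Z(M)=Z(M')$, and let $M''$ equal $M$ on $\Omega$ and $M'$ on $\Omega^c$. We claim that the corresponding hidden fields satisfy $u''_l=u_l1_\Omega+u'_l1_{\Omega^c}$. This holds for $l=0$, since the lifting is pointwise. If it holds for $l-1$, then every integral used in layer $l$ has the same value for all three inputs. The rest of that layer is pointwise, so the claim holds for $l$. The final integrals agree for the same reason. Hence $\Phi$ takes the same value at $M$, $M'$ and $M''$.

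For $w$ in the unit sphere $S^{4m}$, divide $[0,n]$ into consecutive intervals of lengths $nw_0^2,\dots,nw_{4m}^2$. Let $h_w$ equal $\operatorname{sign}w_i$ on the $i$th interval, and put $x_j(w)=\int_{j-1}^jh_w$. The map $w\mapsto x(w)$ is continuous and odd. There are at most $4m$ interior break points, so at least $n-4m\ge n/2$ coordinates of $x(w)$ equal $\pm1$.

The Borsuk–Ulam theorem, applied to $w\mapsto Z(M_{x(w),x(w)})$, gives such an $x$ with $Z(M_{x,x})=Z(M_{-x,-x})$. The two ways of pasting these fields together are $M_{x,-x}$ and $M_{-x,x}$. ∎

### 5.2. Separation of the Homogenized Stresses

**Lemma 5.2.** *There are a displacement $u$ and $\mathbb S$-valued fields $\phi,\phi',\varsigma$, all smooth and compactly supported in $(0,1)^d$, with the following properties. The supports of $\phi$ and $\phi'$ lie in $\{y_1<\frac12\}$ and $\{y_1>\frac12\}$ respectively, $\operatorname{div}\varsigma=0$, and $g=\mathcal Eu$ satisfies*
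$$2\langle\phi+\phi',g\rangle-\|g\|_2^2>\|\phi-\phi'-\varsigma\|_2^2. \tag{5.1}$$

*Proof.* Take a bump function $\varphi$ that is nonzero at the center of the cube. In the scalar model put $\varsigma_0=(\partial_2\varphi,-\partial_1\varphi,0,\dots,0)$. In the vector model let the only nonzero entries of $\varsigma_0$ be
$$(\varsigma_0)_{11}=\partial_2^2\varphi,\qquad(\varsigma_0)_{12}=(\varsigma_0)_{21}=-\partial_1\partial_2\varphi,\qquad(\varsigma_0)_{22}=\partial_1^2\varphi.$$
In both cases $\operatorname{div}\varsigma_0=0$. Let $u$ be the first component, respectively the first column, of $\varsigma_0$.

First take $\phi=g1_{\{y_1<1/2\}}$ and $\phi'=g1_{\{y_1>1/2\}}$. Integration by parts gives
$$\langle\phi-\phi',\varsigma_0\rangle=2\int_{\{y_1=1/2\}}|u|^2>0.$$
So a multiple $\varsigma$ of $\varsigma_0$ satisfies $\|\phi-\phi'-\varsigma\|_2<\|\phi-\phi'\|_2=\|g\|_2$, which is (5.1). The strict inequality survives when $\phi$ and $\phi'$ are replaced by close smooth $L^2$ approximations supported in the open half cubes. ∎

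Put $\alpha=\sqrt{\nu_{\min}\nu_{\max}}$. Let $\nu_0$ be an admissible viscosity, $z\in\mathbb S$ a unit vector, and $e_z$ the static strain of $\nu_0$. Suppose that, for some number $A>0$,
$$\nu_0=\alpha I\quad\text{and}\quad e_z=Az\qquad\text{on }n\text{ disjoint cubes of side }h. \tag{5.2}$$
Let $\phi_j,\phi'_j,g_j,\varsigma_j$ be the fields of Lemma 5.2, moved to the $j$th cube by translation and dilation of the argument. Then $g_j\in V$ and $\varsigma_j\perp V$.

For $f\in\mathbb S$, the symmetric map $\Lambda(f)=f\otimes z+z\otimes f-(f\cdot z)\,z\otimes z$ on $\mathbb S$ satisfies $\Lambda(f)z=f$. For $x,x'\in[-1,1]^n$ and $\gamma>0$, define
$$\nu_{x,x'}=\nu_0+\gamma\sum_j\Lambda(x_j\phi_j+x'_j\phi'_j),\qquad M_{x,x'}=(E_{\min}I,\ \nu_{x,x'}).$$

**Proposition 5.3.** *There are $\gamma_0,c>0$, independent of $\nu_0,A,n,h$, such that the following holds for $0<\gamma\le\gamma_0$. All $M_{x,x'}$ belong to $\mathcal M$. Every FNM–RNO of size at most $n/8$ has error at least $c\gamma^2A^2nh^d$ on this family, for every $T>0$.*

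*Proof.* The first claim holds because $\nu_{\min}<\alpha<\nu_{\max}$. Write $\nu=\nu_{x,x'}$ and $P(x,x')=z\cdot\nu^*z$. Since $\nu_0e_z\perp V$, the minimum principle gives
$$P(x,x')=\min_{v\in V}\langle\nu(e_z-v),e_z-v\rangle=\langle\nu e_z,e_z\rangle-Y(x,x'),$$
where
$$Y(x,x')=\max_{v\in V}\Big\{2\gamma A\Big\langle\sum_j(x_j\phi_j+x'_j\phi'_j),v\Big\rangle-\langle\nu v,v\rangle\Big\}.$$

Put $Y_0=\alpha^{-1}\gamma^2A^2h^d|x|^2$. Testing with $v=\alpha^{-1}\gamma A\sum_jx_jg_j$ gives
$$Y(x,x)\ge Y_0\big(2\langle\phi+\phi',g\rangle-(1+C\gamma)\|g\|_2^2\big).$$
For $x'=-x$, we may subtract $\sum_jx_j\varsigma_j$ from the field paired with $v$, since it is orthogonal to $V$. Maximizing pointwise then gives
$$Y(x,-x)\le Y_0(1+C\gamma)\|\phi-\phi'-\varsigma\|_2^2.$$
The same bounds hold with $x$ replaced by $-x$. The term $\langle\nu e_z,e_z\rangle$ is affine in $(x,x')$. By (5.1), for small $\gamma_0$,
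$$P(x,-x)+P(-x,x)-P(x,x)-P(-x,-x)\ge c\gamma^2A^2h^d|x|^2. \tag{5.3}$$

Now take the strain $\bar\epsilon(t)=\bar\epsilon_{\max}\sin(\dot{\bar\epsilon}_{\max}t/\bar\epsilon_{\max})\,z$, which lies in $\mathcal C$. The true and predicted stresses are continuous in time, so their difference at $t=0$ bounds the error from below. By (3.6), their values at $t=0$ are $\dot{\bar\epsilon}_{\max}\nu^*z$ and $F(0,\dot{\bar\epsilon}_{\max}z,0;M)$.

Apply Lemma 5.1 to $F$, with $\Omega$ the union of the half cubes that support the $\phi_j$. The four predictions coincide, while (5.3) holds with $|x|^2\ge n/2$. At least one prediction therefore has the stated error. ∎

### 5.3. Concentration of Strain

The next material is Meyers' example [22], truncated to form a neutral coated cylinder; see [23] for such constructions.

**Lemma 5.4.** *Let $\beta=\kappa^{-1/2}$ and $0<\rho_0<\rho_1\le1/4$. Place the origin at the center of the cell, and let $(\rho,\vartheta)$ be polar coordinates in the $(y_1,y_2)$ plane. There are an admissible viscosity $\nu_0$ with $|\nu_0|_{\mathsf{BV}}\le C\rho_1$ and a unit vector $z$ such that*
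$$\nu_0=\alpha I\quad\text{and}\quad e_z=(\rho_0/\rho_1)^{\beta-1}z\qquad\text{on }\{\rho<\rho_0\}.$$

*Proof.* Outside the shell $\{\rho_0<\rho<\rho_1\}$ put $\nu_0=\alpha I$. In the shell, let $\nu_0$ multiply the radial component of the strain by $\nu_{\max}=\alpha/\beta$, the hoop component by $\nu_{\min}=\alpha\beta$, and all other components by $\alpha$. In the vector model, radial and hoop refer to the entries $\rho\rho$ and $\vartheta\vartheta$. We have $|\nabla\nu_0|\le C/\rho$ in the shell, and the jumps at its boundary are bounded. Thus $|\nu_0|_{\mathsf{BV}}\le C\rho_1$.

Let $z=(1,0,\dots,0)$ in the scalar model and $z=2^{-1/2}\operatorname{diag}(1,1,0,\dots,0)$ in the vector model. Let $w(\rho)=(\rho/\rho_1)^{\beta-1}$ in the shell, extended continuously by constants, and put $u=w(\rho)\,zy$. Then $u-zy$ is Lipschitz and periodic.

In the shell $(\rho w)'=\beta w$. The nonzero components of $\sigma=\nu_0\mathcal Eu$ there are
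$$\sigma_\rho=\alpha w\cos\vartheta,\quad\sigma_\vartheta=-\alpha\beta w\sin\vartheta,\qquad\text{or}\qquad\sigma_{\rho\rho}=\frac{\alpha w}{\sqrt2},\quad\sigma_{\vartheta\vartheta}=\frac{\alpha\beta w}{\sqrt2}.$$
These satisfy the respective equilibrium equations $\partial_\rho(\rho\sigma_\rho)+\partial_\vartheta\sigma_\vartheta=0$ and $\partial_\rho(\rho\sigma_{\rho\rho})=\sigma_{\vartheta\vartheta}$. Outside the shell, $\sigma=\alpha wz$ is locally constant, and the traction is continuous across both interfaces. Hence $\mathcal Eu=e_z$. ∎

**Theorem 5.5 (FNM–RNO Lower Bounds).** *Let $d\ge2$ and $0<T\le\infty$. Under Assumptions 3.1, in both models and for all sufficiently small $\delta$,*
$$\mathsf N(\delta;\mathcal M^{\mathsf{BV}},T)\ge c\,\delta^{-(d-1)\sqrt\kappa},\qquad\mathsf N(\delta;\mathcal M^s,T)\ge c\,\delta^{-d/(2s)},\qquad\mathsf N(\delta;\mathcal M,T)=\infty.$$
*The same bounds hold for every Lipschitz activation.*

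*Proof.* For the first bound use Lemma 5.4, with $\rho_1$ fixed so that $|\nu_0|_{\mathsf{BV}}\le B/2$, and with $\rho_0=\sqrt h$ for small $h$. The cylinder $\{\rho<\rho_0\}$ has volume $\pi h$ and contains $n$ disjoint cubes of side $h$, where $ch^{1-d}\le n\le\pi h^{1-d}$. Condition (5.2) holds with $A^2\ge ch^{\beta-1}$.

The perturbation $\nu_{x,x'}-\nu_0$ has total variation at most $C\gamma nh^{d-1}\le C\gamma$. A fixed small $\gamma$ therefore keeps all the materials in $\mathcal M^{\mathsf{BV}}$. By Proposition 5.3, every network of size at most $n/8$ has error at least $c_1h^\beta$. Choose $h$ with $c_1h^\beta=2\delta$. Then $n\ge c\delta^{-(d-1)\sqrt\kappa}$.

For the other two bounds take $\nu_0=\alpha I$, so that $A=1$, and tile the cell by $n=h^{-d}$ cubes. If $\gamma=ch^s$ with $c$ small, the materials lie in $\mathcal M^s$, and size at most $h^{-d}/8$ forces error at least $ch^{2s}$. If $\gamma=\gamma_0$, the materials lie in $\mathcal M$, and the forced error is independent of $h$. Letting $h\to0$ excludes every finite size. ∎

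Theorems 4.8 and 5.5, together with (4.2), give the sharp exponents.

**Corollary 5.6.** *For antiplane shear and $0<T<\infty$,*
$$\lim_{\delta\to0}\frac{\log\mathsf N(\delta;\mathcal M^{\mathsf{BV}},T)}{\log(1/\delta)}=\sqrt\kappa.$$
*In both models, for every $d\ge2$, $0<T\le\infty$ and small $\delta$,*
$$c\,\delta^{-d/(2s)}\le\mathsf N(\delta;\mathcal M^s,T)\le\delta^{-d/(2s)}\operatorname{plog}(1/\delta).$$

**Remark 5.7.** Outside antiplane shear, our two finite-horizon exponents for $\mathcal M^{\mathsf{BV}}$ differ by the factor $\Theta/\sqrt\kappa$. This factor is bounded in terms of $d$ and tends to $1$ as $\kappa\to1$. For the scalar model, the equality $\Theta=\sqrt\kappa$ corresponds to the optimal Meyers exponent conjectured in [18]; see also [27]. The authors of [2], who determine the $L^p$ norm of the planar Beurling–Ahlfors transform, report that their method extends to higher dimensions. We have not used that extension. Whenever $\Theta=\sqrt\kappa$, our theorems give the exact exponent $(d-1)\sqrt\kappa$. ♦

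## 6. Conclusion

The FNM–RNO approximates the homogenized Kelvin–Voigt law in every dimension and for all time, with logarithmically many internal variables. Its size is governed by the dependence on the material. This dependence costs polylogarithmically many parameters in one dimension. In higher dimensions it costs a power of $1/\delta$, and for microstructures of bounded variation the power grows like the square root of the viscosity contrast.

The lower bounds use anisotropic viscosities. They also use the supremum norm in time, through the instantaneous response, and we do not claim them for time-averaged errors. For bounded variation on an infinite horizon we have proved a polynomial bound but have not identified the exponent. The upper bounds concern representation, and do not address training.

## Appendix A. Higher Integrability Proofs

*Proof of Lemma 4.1.* The reflection $S=I-2\Gamma$ is an isometry of $L^2$. Its norm on complex $L^p$ fields is at most $C_dp$ for $p\ge2$. Combining this with Riesz–Thorin interpolation between $p=2$ and $p=4$, we obtain $\mathsf c_d$ such that
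$$\|S\|_{L^p\to L^p}\le1+\mathsf c_d(p-2)\qquad(p\ge2).$$

Put $\alpha=\sqrt{1-q^2}$ and $k=(K-1)/(K+1)$, so that $k^2=(1-\alpha)/(1+\alpha)$. The inequality $|x-ax|\le q|x|$ is equivalent to
$$|ax|^2+\alpha^2|x|^2\le2\operatorname{Re}(ax\cdot\bar x).$$
Expanding the squares shows that $|ax-\alpha x|\le k|ax+\alpha x|$. Thus $\mu=(a-\alpha I)(a+\alpha I)^{-1}$ satisfies $|\mu|\le k$.

Let $v=\mathcal R_af$, $\varsigma=av-f$ and $w=\varsigma-\alpha v$. Since $\Gamma\varsigma=0$, we have $Sw=\varsigma+\alpha v$. Consequently
$$w=\mu Sw+(\mu-I)f,\qquad v=\frac{Sw-w}{2\alpha}. \tag{A.1}$$
The condition $1/\theta>1+\mathsf c_d(K-1)$ is equivalent to $k(1+\mathsf c_d(p-2))<1$. Under it, the Neumann series for (A.1) converges in both $L^2$ and $L^p$, which proves (4.1).

For antiplane shear we use the theorem of Astala, Iwaniec and Saksman [3], whose uniform form is also recorded in [9]:

> Let $\mathcal B$ be the Beurling–Ahlfors transform. If $\|\mu'\|_\infty\le k<1$ and $1+k<p<1+1/k$, then $I-\mu'\mathcal B$ is invertible on $L^p(\mathbb C)$, and the norm of its inverse is bounded in terms of $k$ and $p$.

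For $p>2$, this condition on $p$ is exactly $1/\theta>K$.

Since $a$ is real, we may take $f$ real. Extend all fields periodically to $\mathbb R^2$, and write $\alpha v=\nabla u$ and $\varsigma=(\partial_2\tilde u,-\partial_1\tilde u)$. The function $U=u+i\tilde u$ satisfies $2|\bar\partial U|=|w|$ and $2|\partial U|=|Sw|$. By (A.1), $|\bar\partial U|\le k|\partial U|+|f|$.

Let $\chi$ be a fixed cutoff that equals $1$ on the unit square, and normalize $U$ to have mean zero on a square containing its support. The Sobolev–Poincaré inequality bounds the $L^p$ norm of $U$ on that square by $C\|f\|_2$. Therefore
$$\bar\partial(\chi U)=\mu'\,\partial(\chi U)+g,\qquad|\mu'|\le k,\qquad\|g\|_{L^p(\mathbb C)}\le C\|f\|_p,$$
with $\mu'$ and $g$ compactly supported.

Since $\partial(\chi U)=\mathcal B\bar\partial(\chi U)$, the function $\bar\partial(\chi U)$ is the unique $L^2$ solution of $(I-\mu'\mathcal B)\omega=g$. The $L^p$ solution has compact support, so it lies in $L^2$ and is the same function. Hence $\|\nabla(\chi U)\|_{L^p(\mathbb C)}\le C\|f\|_p$, and (4.1) follows. ∎

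## Appendix B. Approximation Proofs

*Proof of Lemma 4.4.* Let $S_v$ append the constant $1$ to the vector input. A kernel $k_v$ with frequencies $|k|\le1$ then supplies the vector input as constant fields, together with $\cos2\pi y_i$ and $\sin2\pi y_i$.

Consider one coordinate, and let $t_j\in[0,2^{-j})$ be what remains after subtracting its first $j$ digits. Almost everywhere, the next digit is $1$ exactly when $\sin2\pi(t_j-2^{-j-1})>0$. This sine is a fixed linear combination of $\cos2\pi t_j$ and $\sin2\pi t_j$. Approximate the digit by
$$\beta=\operatorname{sat}\big(A\sin2\pi(t_j-2^{-j-1})\big),$$
with $A$ large. According to the digit, the next cosine–sine pair is either the current pair or a fixed rotation of it. For $\beta\in\{0,1\}$, the expression $\max(x-2\beta,\,x'-2+2\beta)$ selects exactly between numbers $x,x'\in[-1,1]$.

Each digit thus takes $O(1)$ nodes. The computed digits lie in $[0,1]$ and are exact outside a set whose measure tends to zero as $A\to\infty$. So they converge in $L^2$. Every node operation is globally Lipschitz on $L^2$, so the outputs converge uniformly over the other inputs.

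Finally, store the value $u$ of each node in two channels, $u_+$ and $(-u)_+$. One Fourier layer, using only the mode $k=0$, evaluates all nodes of a given depth and copies the earlier ones. It needs $O(m)$ nonzero parameters. A constant kernel $k_f$ takes the mean of the output. ∎

*Proof of Lemma 4.5.* It suffices to obtain error $C\eta$. Since $|\hat1_Q(k)|\le\prod_i\min(1,|k_i|^{-1})$, the modes with $|k|>\eta^{-2}$ have total $L^2$ norm at most $C\eta$.

We use an exponential sum of the kind studied in [4]. The function $u\mapsto\exp(2u-e^u)$ has integral $1$. Its Fourier transform is Euler's gamma function on the line $\operatorname{Re}=2$, which decays exponentially. With $t_j=e^{jh}$, Poisson summation gives
$$h\sum_{j\in\mathbb Z}(t_jx)^2e^{-t_jx}=1+O(e^{-c/h})\qquad\text{uniformly in }x>0.$$
Take $h=c/\log(1/\eta)$, and let $m(x)$ be the part of the left side with $\eta^5\le t_j\le C\log(1/\eta)$. It has $O(\log^2(1/\eta))$ terms. It satisfies $0\le m\le C$ everywhere, and $|m(x)-1|\le C\eta$ for $1\le x\le\eta^{-4}$. Hence the field $g$ with
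$$\hat g(k)=m(|k|^2)\,\hat1_Q(k)\,\hat\Gamma(k)z$$
is within $C\eta$ of $\Gamma(1_Qz)$ in $L^2$.

By (2.1), the entries of $|k|^4\hat\Gamma(k)$ are homogeneous polynomials of degree four. Each term of $\hat g$ therefore splits into products over the coordinates. Each component of $g$ is a combination, with bounded coefficients, of $O(\log^2(1/\eta))$ products of $d$ univariate functions of the form
$$y\mapsto\sum_{l\in\mathbb Z}\bigg[\operatorname{erf}^{(i)}\Big(\frac{\pi(y+l-y^-)}{\sqrt{t_j}}\Big)-\operatorname{erf}^{(i)}\Big(\frac{\pi(y+l-y^+)}{\sqrt{t_j}}\Big)\bigg],\qquad0\le i\le4,$$
where $[y^-,y^+]$ is a side of $Q$. These functions are bounded by $\operatorname{plog}(1/\eta)$, and $g$ has Lipschitz constant at most $C\eta^{-3}$. So $O(\log(1/\eta))$ digits of the spatial variable determine $g(\cdot-x)$ within $\eta$.

It remains to evaluate the univariate functions on $[-1,1]$ within $\eta^2\operatorname{plog}(1/\eta)$. By Gaussian decay, only $|l|\le C\log(1/\eta)$ is needed, and each argument of $\operatorname{erf}^{(i)}$ may be clipped to absolute value at most $C\sqrt{\log(1/\eta)}$. On that interval, the Taylor polynomial of degree $C'\log(1/\eta)$ has error at most $\eta^2$. In Horner's rule, the intermediate values and the amplification of errors are at most $\exp(\operatorname{plog}(1/\eta))$. Each product therefore takes $\operatorname{plog}(1/\eta)$ nodes, and so does the whole evaluation. ∎
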